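\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, paralist}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{\Alph{assump}}

\newcommand{\HPD}{\operatorname{HPD}_{\alpha}}
\newcommand{\Ua}{\operatorname{U}_{\alpha}}
\newcommand{\Pt}{\mathbb{P}_{\theta_0}}

\begin{document}

\title{On the exact worst-case coverage of Bayesian credible sets for a constrained mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how low the frequentist coverage of a $(1-\alpha)$-highest posterior density (HPD) credible set can be if a flat prior is restricted to the complement of an interval. For every $\alpha\in(0,1)$, the infimum over symmetric unimodal noise densities and admissible parameters is $2(1-\alpha)/(2+\alpha+\alpha^3)$. This exceeds $1-3\alpha/2$, a bound that was previously available only for log-concave noise and a one-sided constraint, or up to remainder terms under a tail condition and on part of the parameter space. A spike at zero costs an explicit additional term. We also characterize the noise distributions for which the factor $3/2$ is asymptotically attained, and find the largest spike weight under which this factor is uniformly valid.
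\end{abstract}

\section{Introduction}
\label{sec.intro}

In a location model with a flat prior, the usual credible intervals are exact confidence intervals. This agreement is lost as soon as the prior encodes a constraint or sparsity, see \cite{Fraser} for a general discussion. Anyone who reports such a credible set would then like to know how much coverage can be lost, preferably through a bound that holds at the level actually used and does not depend on the tails of the noise.

We consider one observation
\begin{align*}
X=\theta+\varepsilon,
\end{align*}
where $\varepsilon$ has c.d.f.\ $G$ and a known density $g$ in
\begin{align*}
\mathcal G:=\big\{g:\ g \text{ is a positive, continuous, symmetric density, strictly decreasing on } \mathbb R_+\big\}.
\end{align*}
The prior is the \emph{$\theta$-min prior} of Duisters and Schmidt-Hieber \cite{DSH},
\begin{align*}
\pi(\theta)\propto(1-w)\delta_0(\theta)+w\mathbf 1(|\theta|>\lambda),\qquad \lambda\geq 0,\quad w\in(0,1].
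\end{align*}
This is a spike-and-slab prior \cite{MB} whose slab leaves out the \emph{gap} $[-\lambda,\lambda]$. Let $\HPD(X)$ be the $(1-\alpha)$-HPD credible set, $\Ua(X)$ its largest element, and
\[
C(\theta_0):=\Pt\big(\theta_0\in\HPD(X)\big)
\]
its coverage at the true value $\theta_0$. Our main result states that for $w=1$,
\begin{align}
C(\theta_0)\geq\frac{2(1-\alpha)}{2+\alpha+\alpha^3}>1-\frac32\alpha
\label{eq.intro}
\end{align}
for all $g\in\mathcal G$, $\alpha\in(0,1)$, $\lambda\geq0$ and $|\theta_0|>\lambda$. The first bound is best possible for each $\alpha$ and each $\lambda>0$. For $w<1$ it holds after subtracting an explicit term.

Bounds of this type originate from the problem of a non-negative mean with a flat prior on the half-line. There, the lower bound $(1-\alpha)/(1+\alpha)$ was found in \cite{RW,ZW} for normal errors. It was extended in \cite{MS06} to symmetric unimodal densities, and in \cite{MS13} to other credible intervals and asymmetric pivots. For log-concave $g$, Marchand, Strawderman, Bosa and Lmoudden \cite{MSBL} locate the minimum of the coverage and show that it lies between $1-3\alpha/2$ and $1-3\alpha/2+\alpha^2/(1+\alpha)$. Their Remark 5 mentions numerical evidence that $1-3\alpha/2$ remains valid in some models that are not log-concave. The extension in \cite{GMS} again assumes log-concavity. To our knowledge, $(1-\alpha)/(1+\alpha)$ has remained the best bound for general symmetric unimodal noise.

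For the $\theta$-min prior, the main theorem of \cite{DSH} (Theorem 3.8 there) requires a tail condition with an exponent $\gamma\in(0,1]$. It is recalled below as Assumption \ref{ass.A} and excludes polynomial tails. The first part of that theorem gives $C(\theta_0)=1-\alpha+O(\alpha^{1+\gamma})$ for large $\lambda$ and $\theta_0$ far from the gap. The second part concerns $G(-\lambda)\leq\alpha$ and the parameter range
\begin{align}
\Theta_\alpha:=\big\{\theta_0>\lambda:\ \theta_0=\Ua(x)\text{ for some }x\geq\lambda\big\}.
\label{eq.range}
\end{align}
Its proof shows that
\begin{align}
-O(\alpha^{1+\gamma})\leq\inf_{\theta_0\in\Theta_\alpha}C(\theta_0)-\Big(1-\frac32\alpha\Big)\leq\alpha G\Big(\frac12G^{-1}(\alpha)\Big)+O(\alpha^{1+\gamma}).
\label{eq.DSH}
\end{align}
That theorem does not cover small $\lambda$, or the values of $\theta_0$ between $\lambda$ and $\Theta_\alpha$.

Inequality \eqref{eq.intro} needs no tail condition, no restriction on $\lambda$ or $\theta_0$ and no asymptotics. It carries over to the half-line, where it improves both earlier bounds. We complement it by three results for general $w$. The first part of the theorem in \cite{DSH} is turned into an explicit inequality for all $g\in\mathcal G$. In \eqref{eq.DSH} we remove the term $\alpha G(G^{-1}(\alpha)/2)$, and we give a necessary and sufficient tail condition for the infimum to be $1-3\alpha/2+o(\alpha)$. Finally, $1-3\alpha/2-o(\alpha)$ is shown to be a lower bound uniformly in $\lambda$ and $\theta_0$ whenever $(1-w)g(0)/w\leq1/2$. For normal errors this condition is also necessary.

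The earlier lower bounds use an interval of observations around $\theta_0$ on which $\theta_0$ is covered. For heavy tails, such an interval can have probability below $1-3\alpha/2$. We also count observations that fall deep inside the gap. For Student errors it was already noted in \cite{ZW} and \cite[Remark 3]{MSBL} that observations far outside the parameter space produce long credible sets. The key step here is a quantitative version of this effect for arbitrary $g$: tail mass that reduces the coverage for $X>\theta_0$ is compensated by additional coverage for $X<\theta_0$.

Section \ref{sec.crit} expresses non-coverage by a single inequality. The coverage bounds are stated in Section \ref{sec.cov}. Section \ref{sec.other} treats the half-line and complements of convex sets, and Section \ref{sec.disc} lists some open questions. The proofs for Sections \ref{sec.crit} and \ref{sec.cov} are collected in Section \ref{sec.proofs}.

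\section{A closed-form criterion for non-coverage}
\label{sec.crit}

Throughout, $g\in\mathcal G$ and $\alpha\in(0,1)$. Write $\mu$ for the law of $\varepsilon$ and $S:=1-G$ for its survival function, which is convex on $[0,\infty)$. Set
\[
\kappa:=\frac{1-w}{w},\qquad k:=\kappa g(0),
\]
and define the quantiles $q<d<z$ by
\[
S(q)=\alpha,\qquad S(d)=\frac{\alpha}{1+\alpha},\qquad S(z)=\frac\alpha2.
\]
Let $\Delta(x):=G(\lambda-x)-G(-\lambda-x)$ and $D(x):=1-\Delta(x)$. The posterior is
\[
\pi(\theta|x)=\frac{\kappa g(x)\delta_0(\theta)+g(\theta-x)\mathbf 1(|\theta|>\lambda)}{\kappa g(x)+D(x)}.
\]
We use the definition of the HPD set from \cite{DSH}. If the atom has posterior mass at least $1-\alpha$, then $\HPD(x)=\{0\}$. Otherwise $\HPD(x)$ consists of the atom, if there is one, and the level set $\{\theta:|\theta|\geq\lambda,\ |\theta-x|\leq R(x)\}$. The radius $R(x)$ is chosen so that the total posterior mass is $1-\alpha$.

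Since $C(-\theta_0)=C(\theta_0)$, we fix $\theta_0>\lambda$. We say that an observation $x$ \emph{misses} if $\theta_0\notin\HPD(x)$. Define
\[
N(x):=\int g(\theta-x)\mathbf 1\big(|\theta|>\lambda,\ |\theta-x|>|\theta_0-x|\big)\,d\theta,\qquad F(x):=N(x)-\alpha D(x).
\]
Up to normalization, $N(x)$ is the posterior mass of the points in the slab that have lower posterior density than $\theta_0$.

\begin{lem}[Non-coverage]\label{lem.crit}
An observation $x\neq\theta_0$ misses if and only if $F(x)<\alpha\kappa g(x)$. Moreover, $\Ua(x)=\theta_0$ if and only if $x<\theta_0$ and $F(x)=\alpha\kappa g(x)$.
\end{lem}

This criterion avoids inverting the endpoints of the credible set, which need not be monotone in $x$. To evaluate it, denote the distances from $\theta_0$ to the two ends of the gap by
\[
u:=\theta_0-\lambda,\qquad v:=\theta_0+\lambda.
\]

\begin{lem}[Closed forms]\label{lem.forms}
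For $r\geq0$, we have $\Delta(\theta_0+r)=S(r+u)-S(r+v)$ and
\begin{align}
F(\theta_0+r)&=2S(r)-\alpha-(1-\alpha)\Delta(\theta_0+r),\label{eq.right}\\
N(\theta_0-r)&=2S(r)-S\big(r\vee(u-r)\big)+S\big(r\vee(v-r)\big),\label{eq.leftN}\\
D(\theta_0-r)&=S(r-u)+S(v-r).\label{eq.leftD}
\end{align}
For any $x$ and $r=|x-\theta_0|$,
\begin{align}
S(r)\vee\big(2S(r)-\Delta(x)\big)\leq N(x)\leq2S(r).\label{eq.Nbounds}
\end{align}
\end{lem}

In particular, $F$ is continuous and tends to $-\alpha$ as $|x|\to\infty$. By \eqref{eq.right}, every $x>\theta_0+z$ misses, so that
\begin{align}
C(\theta_0)\leq1-\alpha/2.\label{eq.trivial}
\end{align}
By \eqref{eq.Nbounds}, every $x$ with $F(x)\leq\alpha\kappa g(x)$ satisfies
\begin{align}
S(|x-\theta_0|)\leq N(x)\leq\alpha\big(D(x)+\kappa g(x)\big)\leq(1+k)\alpha.\label{eq.basic}
\end{align}
For observations in the gap there is a stronger bound, which improves with the distance to the nearer end of the gap.

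\begin{lem}[Observations in the gap]\label{lem.gap}
Let $\eta\geq0$ and $u\leq r\leq v$. If $F(\theta_0-r)\leq\eta$, then
\[
S(r)\leq\alpha S\big((r-u)\wedge(v-r)\big)+\eta.
\]
\end{lem}

\section{Coverage}
\label{sec.cov}

The worst-case probability of non-coverage will turn out to be
\begin{align*}
\beta(\alpha):=\frac{\alpha}{1+\alpha}+\frac{\alpha}{2-\alpha+\alpha^2}=1-\frac{2(1-\alpha)}{2+\alpha+\alpha^3}.
\end{align*}
The two summands correspond to $X<\theta_0$ and $X>\theta_0$. A direct calculation shows that $\beta(\alpha)$ is strictly smaller than both $3\alpha/2$ and $2\alpha/(1+\alpha)$ for all $\alpha\in(0,1)$. The following estimate is the core of the paper. The slack $\eta$ leaves room for the spike.

\begin{prop}\label{prop.key}
For all $\theta_0>\lambda\geq0$ and $\eta\geq0$,
\[
\Pt\big(F(X)\leq\eta\big)\leq\beta(\alpha)+2\eta.
\]
\end{prop}

Combining this with Lemma \ref{lem.crit} and a matching construction leads to the main result.

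\begin{thm}[Worst-case coverage]\label{thm.main}
Let $\alpha\in(0,1)$.
\begin{compactitem}
\item[(i)] For all $g\in\mathcal G$, $w\in(0,1]$, $\lambda\geq0$ and $|\theta_0|>\lambda$,
\[
C(\theta_0)\geq\frac{2(1-\alpha)}{2+\alpha+\alpha^3}-\inf_{t\geq0}\Big\{2\alpha\,\frac{1-w}{w}\,g(t)+\Pt\big(|X|<t\big)\Big\}.
\]
\item[(ii)] If $w=1$, then for every $\lambda>0$,
\[
\inf_{g\in\mathcal G}\ \inf_{|\theta_0|>\lambda}C(\theta_0)=\frac{2(1-\alpha)}{2+\alpha+\alpha^3}.
\]
\end{compactitem}
\end{thm}

For $w=1$ the infimum in (i) is zero. Together with \eqref{eq.trivial}, this shows that coverage and credibility then never differ by more than $\alpha/2$. For $\alpha=0.05$ the lower bound is $0.9267\ldots$, compared with $(1-\alpha)/(1+\alpha)=0.9047\ldots$. The infimum in (ii) is approached by smoothed step densities whose heights decrease geometrically.

For $w<1$, the choice $t=0$ yields $C(\theta_0)>1-(3/2+2k)\alpha$. If $\alpha$ is replaced by $\alpha/(3/2+2k)$, the HPD set therefore has both credibility and coverage at least $1-\alpha$. The choice $t=\lambda/2$ bounds the cost of the spike by $2\alpha\kappa g(\lambda/2)+S(\lambda/2)$. Hence, for any given $g,w,\alpha$ and all sufficiently large $\lambda$, the coverage exceeds $1-3\alpha/2$ on the whole slab.

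Far from the gap, the coverage approaches the nominal level at an explicit rate.

\begin{thm}[Large parameters]\label{thm.large}
For all $g\in\mathcal G$, $\alpha\in(0,1)$, $w\in(0,1]$, $\lambda\geq0$ and $\theta_0\geq\lambda+z$,
\[
-S(\theta_0-\lambda-z)-\alpha\kappa g(\theta_0-z)\leq C(\theta_0)-(1-\alpha)\leq\frac{S(\theta_0-\lambda-z)}{1-\alpha}.
\]
\end{thm}

For comparison with \cite{DSH}, we state their tail condition in terms of $S$.

\begin{assump}\label{ass.A}
There are $\gamma\in(0,1]$ and $c_*$ such that $S(3y/2)\leq c_*S(y)^{1+\gamma}$ and $g(y)\leq c_*S(y)^\gamma$ for all $y\geq0$.
\end{assump}

Theorem 3.8 (i) of \cite{DSH} concerns parameters $\theta_0=\Ua(x)$ with $x\geq\lambda+3z/2$. For these, put $y=(\theta_0-x)\wedge z$. Then $\theta_0-\lambda-z\geq3y/2$, and $S(y)\leq(1+k)\alpha$ by \eqref{eq.basic}. Under Assumption \ref{ass.A}, both bounds in Theorem \ref{thm.large} are thus $O(\alpha^{1+\gamma})$. This recovers that result without its conditions on $\lambda$.

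We now fix $g$ and $w$ and let $\alpha\downarrow0$. The remainder terms below may depend on $g$ and $w$, but not on $\lambda$ or $\theta_0$. The next theorem describes when the coverage on the range \eqref{eq.range} comes down to $1-3\alpha/2$.

\begin{thm}[The role of the tails]\label{thm.tails}
Fix $g\in\mathcal G$ and $w\in(0,1]$. Let $\lambda=\lambda(\alpha)$ satisfy $G(-\lambda)\leq\alpha$, and put $C_*:=\inf_{\theta_0\in\Theta_\alpha}C(\theta_0)$. As $\alpha\downarrow0$, the following statements hold.
\begin{compactitem}
\item[(i)] $\frac12S(2z)-o(\alpha)\leq C_*-\big(1-\frac32\alpha\big)\leq\alpha^2+4S(2q)$.
\item[(ii)] $C_*=1-\frac32\alpha+o(\alpha)$ if and only if $S(2y)/S(y)\to0$ as $y\to\infty$.
\item[(iii)] Under Assumption \ref{ass.A}, $C_*=1-\frac32\alpha+O(\alpha^{1+\gamma})$.
\end{compactitem}
\end{thm}

Polynomial tails thus make the drop in coverage smaller. For Student errors with $\nu$ degrees of freedom, (i) gives $C_*\geq1-(3/2-2^{-\nu-2})\alpha-o(\alpha)$.

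Part (iii) is a strict improvement of \eqref{eq.DSH}. For normal errors, Assumption \ref{ass.A} holds for every $\gamma<1$ by the usual bounds on Mills' ratio, whereas $\alpha G(G^{-1}(\alpha)/2)=\alpha^{5/4+o(1)}$. Theorem 3.8 (ii) of \cite{DSH} is displayed as an identity containing the latter term. By (iii), it has to be read as the pair of inequalities \eqref{eq.DSH}.

It remains to see how far the spike can lower the coverage if $\lambda$ and $\theta_0$ are unrestricted.

\begin{thm}[The role of the spike]\label{thm.spike}
For every $g\in\mathcal G$ and $w\in(0,1]$, as $\alpha\downarrow0$,
\[
\inf_{\lambda\geq0}\ \inf_{|\theta_0|>\lambda}C(\theta_0)\geq1-\max\Big\{\frac32,\ 1+\frac{1-w}{w}g(0)\Big\}\alpha+o(\alpha).
\]
If $S(y+h)/S(y)\to0$ as $y\to\infty$ for every $h>0$, then equality holds, even if the first infimum is restricted to $G(-\lambda)\leq\alpha$.
\end{thm}

For standard normal errors, the bound $1-3\alpha/2-o(\alpha)$ is therefore uniform in $\lambda$ and $\theta_0$ exactly when $w\geq(1+\sqrt{\pi/2})^{-1}\approx0.444$. For smaller $w$, the proof shows that the worst case is approached with $\lambda$ slightly above $q$ and $\theta_0$ next to the gap.

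\section{Relation to other constraints}
\label{sec.other}

Seen from $\theta_0$, a very long gap looks like a half-line. This allows us to remove log-concavity from the lower bound in \cite{MSBL}.

\begin{cor}
Let $C^{\operatorname{MS}}(\theta_0)$ be the coverage of the $(1-\alpha)$-HPD set under the prior $\mathbf 1(\theta>0)$. For every $\alpha\in(0,1)$,
\[
\inf_{g\in\mathcal G}\ \inf_{\theta_0>0}C^{\operatorname{MS}}(\theta_0)=\frac{2(1-\alpha)}{2+\alpha+\alpha^3}.
\]
\end{cor}

\begin{proof}
Let $u>0$ be the true parameter. Lemma \ref{lem.crit} and formulas \eqref{eq.right}--\eqref{eq.leftD} hold for the half-line with $\kappa=0$ and $v=\infty$, by the same proofs. Call the resulting function $F_\infty$. For each $e\in\mathbb R$, $F_\infty(u+e)$ is the limit of $F(\theta_0+e)$ as $\lambda\to\infty$ with $\theta_0=\lambda+u$. Fatou's lemma and Proposition \ref{prop.key} give $\mathbb P(F_\infty(u+\varepsilon)<0)\leq\beta(\alpha)$. The construction in the proof of Theorem \ref{thm.main} (ii) applies unchanged with $v=\infty$ and shows that the bound is sharp.
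\end{proof}

For $\alpha=0.05$, the minimum coverage under Laplace errors is $0.92727$, see \cite[Example 3]{MSBL}. By the corollary, no density in $\mathcal G$ leads to a value below $0.92677$.

The criterion of Section \ref{sec.crit} also applies in higher dimensions. It extends the weaker bound of \cite{RW,MS06} to flat priors on the complement of a convex set, such as $\mathbf 1(\|\theta\|>\lambda)$.

\begin{lem}\label{lem.convex}
Let $\varepsilon$ have density $\psi(\|\cdot\|)$ on $\mathbb R^n$, where $\|\cdot\|$ is a norm and $\psi$ is positive and strictly decreasing. Let $K\neq\mathbb R^n$ be closed and convex. Under the prior $\mathbf 1(\theta\notin K)$, the $(1-\alpha)$-HPD set has coverage at least $(1-\alpha)/(1+\alpha)$ at every $\theta_0\notin K$.
\end{lem}

\begin{proof}
Fix an observation $x$ that misses. Put $r=\|x-\theta_0\|$, $T(r)=\mathbb P(\|\varepsilon\|>r)$, $D=\mathbb P(x+\varepsilon\notin K)>0$ and $N=\mathbb P(x+\varepsilon\notin K,\|\varepsilon\|>r)$. The HPD set is a ball around $x$ with $K$ removed, so $N\leq\alpha D$.

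If $x\notin K$, at most one of $x\pm\varepsilon$ lies in $K$, and hence $N\geq T(r)/2$. Since $(1-\alpha)N\leq\alpha(D-N)\leq\alpha(1-T(r))$, we get $T(r)\leq2\alpha/(1+\alpha)$.

If $x\in K$, then $x+\varepsilon\notin K$ means $\|\varepsilon\|>\tau$, where $\tau\in[0,\infty]$ is a function of $\varepsilon/\|\varepsilon\|$ and thus independent of $\|\varepsilon\|$. Therefore $N=\mathbb E[T(r)\wedge T(\tau)]\geq T(r)D$, which gives $T(r)\leq\alpha\leq2\alpha/(1+\alpha)$.

The claim follows because $T(\|X-\theta_0\|)$ is uniform on $(0,1)$.
\end{proof}

\section{Discussion}
\label{sec.disc}

Without a spike, Theorem \ref{thm.main} determines the worst case over $\mathcal G$ at every level. With a spike, Theorem \ref{thm.spike} is sharp only to first order in $\alpha$, and we do not claim that the spike term in Theorem \ref{thm.main} (i) is optimal. We also do not know whether Lemma \ref{lem.convex} holds with $1-3\alpha/2$ in dimension $n\geq2$. Finally, our results include Student errors with known scale, but not the normal model with estimated variance from \cite{ZW}. In that model the standardized distance from $\theta_0$ to the constraint is random and depends on the pivot, so a further argument would be needed.

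\section{Proofs}
\label{sec.proofs}

\subsection{Proofs for Section \ref{sec.crit}}

\begin{proof}[Proof of Lemma \ref{lem.crit}]
Fix $x$ and let $n(r):=\int g(\theta-x)\mathbf 1(|\theta|>\lambda,|\theta-x|>r)\,d\theta$, so that $N(x)=n(|\theta_0-x|)$. The function $n$ is continuous, equals $D(x)$ for $r\leq(\lambda-|x|)\vee0$, and decreases strictly to zero afterwards. As $\theta_0>\lambda$, we have $N(x)<D(x)$ for $x\neq\theta_0$. Put $m:=\alpha(D(x)+\kappa g(x))$ and note that $F(x)-\alpha\kappa g(x)=N(x)-m$.

If $D(x)\leq m$, the atom has posterior mass at least $1-\alpha$. Then $x$ misses, $\Ua(x)=0$, and $N(x)<m$ for $x\neq\theta_0$. This agrees with both claims.

If $D(x)>m$, then $R(x)>0$ is the unique solution of $n(r)=m$. Thus $x$ misses if and only if $|\theta_0-x|>R(x)$, that is, $N(x)<m$. Likewise, $\Ua(x)=\theta_0$ is equivalent to $\theta_0-x=R(x)$, that is, to $x<\theta_0$ and $N(x)=m$.
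\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.forms}]
Let $r=|x-\theta_0|$. Each of the half-lines $(x+r,\infty)$ and $(-\infty,x-r)$ has mass $S(r)$ under $g(\cdot-x)$. The first lies in the slab, because $x+r\geq\theta_0$. From the second we have to remove its intersection with the gap. This proves \eqref{eq.Nbounds}.

For $x=\theta_0+r$, the gap is $\{x-y:r+u\leq y\leq r+v\}$ and is removed entirely, which gives the formula for $\Delta$ and \eqref{eq.right}. For $x=\theta_0-r$, the gap is $\{x-y:u-r\leq y\leq v-r\}$, which gives \eqref{eq.leftD}. Removing the part with $y>r$ gives \eqref{eq.leftN}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.gap}]
For $u\leq r\leq v$, \eqref{eq.leftN} and \eqref{eq.leftD} yield
\[
F(\theta_0-r)=\big[S(r)-\alpha S(r-u)\big]+\big[\big(S(r)\wedge S(v-r)\big)-\alpha S(v-r)\big].
\]
If $S(r)>\alpha\big(S(r-u)\vee S(v-r)\big)+\eta$, the first bracket exceeds $\eta$ and the second is non-negative. Hence $F(\theta_0-r)>\eta$.
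\end{proof}

\subsection{Proofs for Section \ref{sec.cov}}

We repeatedly use that $\mu\{r:S(r)\leq p\}\leq p$ for all $p\geq0$.

\begin{proof}[Proof of Proposition \ref{prop.key}]
The sets $A^\pm:=\{r\geq0:F(\theta_0\pm r)\leq\eta\}$ are closed and non-empty, and we have to bound $\mu(A^-)+\mu(A^+)$. Define
\[
r_0:=\min A^-,\quad s:=\min A^+,\quad a:=S(r_0),\quad b:=S(s),\quad c:=\mu\big([r_0,\infty)\setminus A^-\big).
\]
Then $\mu(A^-)=a-c$ and $\mu(A^+)\leq b$. By \eqref{eq.right} we have $z\in A^+$, and \eqref{eq.Nbounds} gives $a\leq N(\theta_0-r_0)$. Therefore
\begin{align}
b\geq\alpha/2,\qquad a\leq\alpha+\eta.\label{eq.ab}
\end{align}
Evaluating \eqref{eq.right} at $r=s$ gives
\begin{align}
2b\leq\alpha+\eta+(1-\alpha)S(u+s).\label{eq.b}
\end{align}

\emph{Step 1: Reduction.} Since $S(u+s)\leq b$, \eqref{eq.b} implies $b\leq(\alpha+\eta)/(1+\alpha)$. If $a\leq\alpha/2+\eta$, we conclude that
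\[
a+b\leq\frac\alpha2+\frac{\alpha}{1+\alpha}+2\eta\leq\beta(\alpha)+2\eta.
\]
Assume from now on that $a>\alpha/2+\eta$. Then $r_0<v/2$, because otherwise \eqref{eq.leftN} would give $2a=N(\theta_0-r_0)\leq\alpha+\eta$. Also $r_0<u$, because otherwise Lemma \ref{lem.gap} would give $a\leq\alpha/2+\eta$.

At the point $\theta_0-r_0$ we have $N\geq a+S(v-r_0)$ by \eqref{eq.leftN}, and $D-N\leq1-2a$ by \eqref{eq.Nbounds}. Inserting this into $F=(1-\alpha)N-\alpha(D-N)\leq\eta$ yields
\begin{align}
(1+\alpha)a+(1-\alpha)S(v-r_0)\leq\alpha+\eta.\label{eq.a}
\end{align}

\emph{Step 2: Compensation.} With $p:=\alpha b+\eta$, we claim that
\begin{align}
S(u+s)\leq c+S(v-r_0)+p.\label{eq.comp}
\end{align}
This is clear if $u+s\geq v-r_0$. Otherwise, let
\[
J:=[u+s,\,v-r_0],\qquad J':=J\cap(v-s,\infty).
\]
We need to show that $c\geq\mu(J)-p$. Note that $J\subseteq[u,v]\subseteq[r_0,\infty)$.

Suppose first that $\mu(J')\leq p$. Points of $J\setminus J'$ have distance at least $s$ from both $u$ and $v$. If $A^-$ contains such a point, let $r$ be the smallest one. Lemma \ref{lem.gap} gives $S(r)\leq p$, and $A^-\cap J\subseteq[r,\infty)$. If $A^-$ contains no such point, then $A^-\cap J\subseteq J'$. In both cases $\mu(A^-\cap J)\leq p$, and so $c\geq\mu(J)-p$.

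Suppose now that $\mu(J')>p$. Then $r_0<s$, and $J'$ has length at most $s-r_0$. The interval $I:=[u+r_0,u+s)$ has length $s-r_0$ and lies between $0$ and $J'$. As $g$ decreases on $\mathbb R_+$, we get $\mu(I)\geq\mu(J')>p$. Points of $I\cup J$ have distance at least $r_0$ from both $u$ and $v$. By Lemma \ref{lem.gap} and \eqref{eq.ab},
\[
\mu\big(A^-\cap(I\cup J)\big)\leq\alpha a+\eta\leq\alpha(2b+\eta)+\eta\leq2p.
\]
Hence $c\geq\mu(I)+\mu(J)-2p\geq\mu(J)-p$. This proves \eqref{eq.comp}.

\emph{Step 3: Conclusion.} Put $m:=c+S(v-r_0)\geq0$. From \eqref{eq.a},
\[
a-c\leq\frac{\alpha+\eta-(1-\alpha)m}{1+\alpha}.
\]
Substituting \eqref{eq.comp} into \eqref{eq.b} and solving for $b$ gives
\[
b\leq\frac{\alpha+(2-\alpha)\eta+(1-\alpha)m}{2-\alpha+\alpha^2}.
\]
We add the two bounds. The coefficient of $m$ is negative, because $2-\alpha+\alpha^2=1+\alpha+(1-\alpha)^2$. The coefficient of $\eta$ is at most $2$. Thus $a-c+b\leq\beta(\alpha)+2\eta$.
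\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
\emph{(i):} By symmetry, let $\theta_0>\lambda$. If $x\neq\theta_0$ misses and $|x|\geq t$, then $F(x)\leq\alpha\kappa g(t)$ by Lemma \ref{lem.crit}. Proposition \ref{prop.key} shows that
\begin{align}
1-C(\theta_0)\leq\beta(\alpha)+2\alpha\kappa g(t)+\Pt\big(|X|<t,\ X\text{ misses}\big),\label{eq.refined}
\end{align}
which implies the claim.

\emph{(ii):} The lower bound is (i) with $t=0$. For the upper bound, fix $p\in(0,\alpha)$ and consider the probability density
\[
g_*(y):=\frac{1-p}{2(1+p)}\,p^j\quad\text{for }2j-1\leq|y|<2j+1,\quad j=0,1,2,\ldots
\]
Its survival function satisfies $S_*(1)=p/(1+p)$ and $S_*(y+2)=pS_*(y)$ for all $y\geq-1$.

Let $g_n$ be the convolution of $g_*$ with the $\mathcal N(0,1/n)$ density. The density $g_*$ is a mixture of centered uniform densities, and the convolution of each of these with a centered normal density is strictly decreasing on $\mathbb R_+$. Hence $g_n\in\mathcal G$. Moreover, $g_n\to g_*$ almost everywhere and in $L^1$, so the survival functions converge uniformly.

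Take $g=g_n$, $\lambda=n$ and $\theta_0=n+2$, and write $F_n$ and $C_n$ for the corresponding $F$ and $C$. Here $u=2$ and $v\to\infty$. By Lemma \ref{lem.forms},
\begin{align*}
F_n(\theta_0-r)&\to S_*(r)-\alpha S_*(r-2)=(p-\alpha)S_*(r-2)<0&&\text{for }r>1,\\
F_n(\theta_0+r)&\to(2-p+\alpha p)S_*(r)-\alpha&&\text{for }r>0.
\end{align*}
The second limit is negative if $S_*(r)<\alpha/(2-p+\alpha p)$, and this threshold is below $1/2$. By Lemma \ref{lem.crit} and Fatou's lemma,
\[
\liminf_{n\to\infty}\big(1-C_n(n+2)\big)\geq\frac{p}{1+p}+\frac{\alpha}{2-p+\alpha p}.
\]
The right-hand side tends to $\beta(\alpha)$ as $p\uparrow\alpha$. For $w=1$, multiplying $\varepsilon$, $\lambda$ and $\theta_0$ by the same positive number does not change the coverage. The examples can therefore be rescaled to any prescribed $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.large}]
Suppose that $x\neq\theta_0$ misses and let $r=|x-\theta_0|$. If $r\leq z$, then $\Delta(x)\leq S(u-z)$ and $g(x)\leq g(\theta_0-z)$. With \eqref{eq.Nbounds},
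\[
2S(r)\leq\alpha+S(u-z)+\alpha\kappa g(\theta_0-z).
\]
This inequality trivially holds for $r>z$ as well. Since $2S(|\varepsilon|)$ is uniform on $(0,1)$, the lower bound follows.

For the upper bound, recall that all $x>\theta_0+z$ miss. If $\theta_0-r$ misses for every $r$ with $z<r\leq u-z$, then $1-C(\theta_0)\geq\alpha-S(u-z)$, also when there is no such $r$. Otherwise, $F(\theta_0-r)\geq0$ for some $r\in(z,u-z]$. We must have $r>u/2$, since for $z<r\leq u/2$ Lemma \ref{lem.forms} gives $F(\theta_0-r)=2S(r)-\alpha-(1-\alpha)\Delta(\theta_0-r)<0$. Consequently,
\[
2S(u/2)\geq N(\theta_0-r)\geq\alpha S(r-u)\geq\alpha(1-\alpha/2).
\]
By convexity, $S(u-z)\geq2S(u/2)-S(z)\geq\alpha(1-\alpha)/2$. In this case the upper bound is implied by \eqref{eq.trivial}.
\end{proof}

For the remaining two proofs, $\alpha$ is small and $\rho$ is defined by $S(\rho)=(1+k)\alpha$. Thus $\rho\leq q$, and $\rho\to\infty$ as $\alpha\downarrow0$. We now let $r_0$ and $s$ be the smallest $r\geq0$ such that $F(x)\leq\alpha\kappa g(x)$ at $x=\theta_0-r$ and at $x=\theta_0+r$, respectively. As before, $a:=S(r_0)$ and $b:=S(s)$. By Lemma \ref{lem.crit}, \eqref{eq.basic} and \eqref{eq.right},
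\begin{align}
1-C(\theta_0)\leq a+b,\qquad r_0\wedge s\geq\rho,\qquad2b\leq\alpha+\alpha\kappa g(\theta_0)+\Delta(\theta_0+s).\label{eq.common}
\end{align}
Since $g$ is decreasing on $\mathbb R_+$, we also have
\begin{align}
\mu\big([y,y+h]\big)\leq hg(y)\leq\frac{h}{y-y'}\,S(y')\qquad\text{for }0\leq y'<y,\ h\geq0.\label{eq.short}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm.tails}]
\emph{Upper bound in (i):} For $x\geq\lambda$ and small $\alpha$, we have $(1-\alpha)D(x)\geq(1-\alpha)/2>\alpha k$. Hence $\HPD(x)\neq\{0\}$ for these $x$, and $\Theta_\alpha$ is non-empty. If $4S(2q)\geq S(d)$, the bound follows from \eqref{eq.trivial} and $S(d)\geq\alpha-\alpha^2$. Assume therefore that $4S(2q)<S(d)$.

Take $\theta_0=\lambda+2d$, which corresponds to the minimizer found in \cite{MSBL} for the log-concave one-sided problem. Let $r=d+y$ with $0\leq y\leq d$. Then $r\geq u/2$ and $v-r\geq2\lambda\geq2q$. Using Lemma \ref{lem.forms} and $\alpha=(1+\alpha)S(d)$,
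\[
F(\theta_0-r)\leq S(2q)-\big[S(d)-S(d+y)\big]+\alpha\big[S(d-y)-S(d)\big].
\]
Convexity of $S$ and $S(2d)\leq S(2q)<S(d)/4$ give
\[
S(d)-S(d+y)\geq\frac{3y}{4d}S(d),\qquad\alpha\big[S(d-y)-S(d)\big]\leq\frac{\alpha y}{d}\Big(\frac12-S(d)\Big)\leq\frac{y}{2d}S(d).
\]
Thus $F(\theta_0-r)\leq S(2q)-[S(d)-S(r)]/3$, and $\theta_0-r$ misses whenever $S(2d)\leq S(r)<S(d)-3S(2q)$. These observations lie in $[\lambda,\theta_0)$ and have probability at least $S(d)-4S(2q)>0$. Adding the observations above $\theta_0+z$, we obtain
\[
1-C(\theta_0)\geq\frac\alpha2+S(d)-4S(2q)\geq\frac32\alpha-\alpha^2-4S(2q).
\]
The function $F-\alpha\kappa g$ is negative somewhere in $[\lambda,\theta_0)$. It is positive at $\theta_0$, since $F(\theta_0)=(1-\alpha)D(\theta_0)>\alpha k$. It therefore has a zero in between, and $\theta_0\in\Theta_\alpha$ by Lemma \ref{lem.crit}.

\emph{Lower bound in (i):} Let $\theta_0\in\Theta_\alpha$. By Lemma \ref{lem.crit}, $u\geq r_0\geq\rho$. From \eqref{eq.leftN}, \eqref{eq.basic} and \eqref{eq.common},
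\begin{align}
a+S(v)\leq2a-S\big(r_0\vee(u-r_0)\big)+S(v)&\leq\alpha\big(1+\kappa g(\lambda)\big),\label{eq.a2}\\
2b&\leq\alpha\big(1+\kappa g(\lambda)\big)+S(u+s),\label{eq.b2}
\end{align}
where $g(\lambda)\leq g(q)\to0$.

Put $t:=\sqrt\rho$. If $r\in[u+t,v-t]$, $|\theta_0-r|\geq t$ and $\theta_0-r$ misses, then Lemma \ref{lem.gap} gives $S(r)\leq\alpha S(t)+\alpha\kappa g(t)=o(\alpha)$. By \eqref{eq.short} with $y'=u$, the intervals $[\theta_0-t,\theta_0+t]$ and $[v-t,v]$ have total $\mu$-mass at most $3tS(u)/(\lambda-t)$. This is $o(\alpha)$, since $\lambda\geq\rho$ and $S(u)\leq(1+k)\alpha$. So the set of $r\in[u+t,v]$ for which $\theta_0-r$ misses has mass $o(\alpha)$. The probability of a miss with $X<\theta_0$ is therefore at most $a-S(u+t)+S(v)+o(\alpha)$. With \eqref{eq.b2} and $s\geq t$,
\begin{align}
1-C(\theta_0)\leq\frac\alpha2+a+S(v)-\frac12S(u+t)+o(\alpha).\label{eq.sum2}
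\end{align}

If $u\leq2z$, then \eqref{eq.a2} bounds the right-hand side by $\frac32\alpha-\frac12S(2z+t)+o(\alpha)$. This suffices, because $S(2z)-S(2z+t)\leq tS(z)/z=o(\alpha)$ by \eqref{eq.short}.

If $u>2z$, then $r_0\vee(u-r_0)>z$, and \eqref{eq.a2} yields $2a+S(v)\leq\frac32\alpha+o(\alpha)$. Since $S(u+t)\geq S(v)$, \eqref{eq.sum2} gives $1-C(\theta_0)\leq\frac54\alpha+o(\alpha)$. This suffices as well, because $S(2z)\leq\alpha/2$.

\emph{(ii):} If $S(2y)/S(y)\to0$, then $S(2q)=o(\alpha)$ and (i) gives the expansion. Conversely, the expansion and (i) imply $S(2z)=o(\alpha)=o(S(z))$, and $z$ runs through all large numbers as $\alpha\downarrow0$.

\emph{(iii):} Under Assumption \ref{ass.A}, $S(2q)\leq S(2\rho)=O(\alpha^{1+\gamma})$ and $g(\lambda)=O(\alpha^\gamma)$. The upper bound follows from (i). For the lower bound, \eqref{eq.a2} and \eqref{eq.b2} give $a+b\leq\frac32\alpha(1+\kappa g(\lambda))+\frac12S(2\rho)$.
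\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.spike}]
By Theorem \ref{thm.main}, $(1-C(\theta_0))/\alpha$ is bounded. Consider a sequence of triples $(\alpha,\lambda,\theta_0)$ with $\alpha\to0$ and $\theta_0>\lambda$, along which this ratio converges to some $\ell>3/2$. We have to show that $\ell\leq1+k$.

Choose a fixed $t>0$ with $2\kappa g(t)<\ell-3/2$. By \eqref{eq.refined}, there is $c_0>0$ such that eventually
\[
\Pt\big(|X|<t,\ X\text{ misses}\big)\geq c_0\alpha.
\]
In particular, some $x\in(-t,t)\setminus\{\theta_0\}$ misses. By \eqref{eq.basic}, $\theta_0\geq\rho-t\to\infty$. It follows that eventually $x_0:=\theta_0-r_0>-t$ and $2tg(\theta_0-t)\geq c_0\alpha$. If $x_0>t$, then
\[
(1+k)\alpha\geq S(\theta_0-x_0)\geq(x_0-t)g(\theta_0-t)\geq\frac{(x_0-t)c_0\alpha}{2t}.
\]
Hence $x_0$ stays bounded. Passing to a subsequence, we may assume that $\lambda\to\infty$ or that $\lambda$ is bounded.

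If $\lambda\to\infty$, then $D(x_0)\to0$. Now \eqref{eq.basic} gives $a\leq k\alpha+o(\alpha)$ and $b\leq\alpha(1+\kappa g(\theta_0))=\alpha+o(\alpha)$. Thus $\ell\leq1+k$.

If $\lambda$ is bounded, then eventually $r_0\geq v/2$, so that $2a=N(x_0)\leq(1+k)\alpha$. Moreover $u\to\infty$, and \eqref{eq.short} yields $\Delta(\theta_0+s)\leq2\lambda b/u=o(\alpha)$. By \eqref{eq.common}, $2b\leq\alpha+o(\alpha)$, and so $\ell\leq1+k/2$. This proves the lower bound.

Assume now that $S(y+h)/S(y)\to0$ for every $h>0$. Then $S(2y)/S(y)\to0$, and the factor $3/2$ is attained by Theorem \ref{thm.tails} (ii). It remains to attain $1+k$ when $k>0$. Fix $h>0$ and take $\lambda=q+h$ and $\theta_0=\lambda+\alpha^2$. Then $S(\lambda)=o(\alpha)$.

For $r\geq0$ we have $\Delta(\theta_0+r)\geq S(r)-g(0)\alpha^2-S(\lambda)$. By \eqref{eq.right}, $F(\theta_0+r)\leq(1+\alpha)S(r)-\alpha+o(\alpha)$, uniformly in $r$. A miss with $X>\theta_0$ thus has probability at least $\alpha-o(\alpha)$.

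For $x\in[0,2h]$ and small $\alpha$, \eqref{eq.leftN} gives $F(x)\leq N(x)\leq S(\theta_0-x)+S(\lambda)$. Such an $x$ therefore misses if
\[
S(\theta_0-x)<\alpha\kappa g(2h)-S(\lambda).
\]
The left-hand side is the c.d.f.\ of $X$ at $x$. Divided by $\alpha$, it tends to $0$ at $x=0$ and to $\infty$ at $x=2h$. Hence a miss with $X\in[0,2h]$ has probability at least $\alpha\kappa g(2h)-o(\alpha)$. Altogether, $\liminf_{\alpha\downarrow0}(1-C(\theta_0))/\alpha\geq1+\kappa g(2h)$. Letting $h\downarrow0$ finishes the proof.
\end{proof}

\end{document}
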